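# A DIRECT PROOF OF THE ERDMANN CONDITION AND THE HAMILTONIAN INCLUSION FOR LIPSCHITZ DIFFERENTIAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Along a solution of a smooth Hamiltonian system one has

$$(1.1)\qquad \frac{d}{dt}H(t,x,p)=H_t,\qquad -\dot p=H_x,\qquad \dot x=H_p .$$

In the calculus of variations, the first of these equations is the second Erdmann condition. Clarke [**4**, Theorem 2.1] extended all three to optimal trajectories of a differential inclusion $\dot x\in E(t,x)$, where $E$ is compact-valued and Lipschitz in $(t,x)$, and optimality is local in the uniform norm. The Hamiltonian $H(t,x,p)=\max\{p\cdot v: v\in E(t,x)\}$ is then only locally Lipschitz, and (1.1) becomes

$$(1.2)\qquad (\dot H,-\dot p,\dot x)\in\partial H(t,x,p).$$

The theorem allows arbitrary closed endpoint sets, and assumes neither convexity of $E(t,x)$ nor a constraint qualification. We give a short proof of it, in this generality, from first principles.

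The proof in [**4**] applies a Hamiltonian inclusion quoted from [**3**] to a family of reparametrized problems, and then passes to a limit. Most of the difficulty lies in the quoted inclusion. For nonconvex velocity sets without a constraint qualification, Vinter [**16**] dates its proof to Clarke's memoir [**7**]. These two works are the closest to ours; see also [**1**]. Their method is to construct perturbed control problems by means of Stegall's variational principle [**15**], and to treat these by relaxation and by necessary conditions established beforehand.

We too use Stegall's principle, but we apply it to a single functional in which the differential inclusion, the terminal constraint and the cost are penalized together. Optimality prevents the penalty from vanishing. The minimizer therefore solves a problem which is quadratic in the unknown functions, and one needle variation gives the Hamiltonian inclusion. This combination is what we believe to be new. It uses no earlier necessary condition of control theory, no relaxation or Filippov approximation theorem, and no measurable selection. There is one sequence of approximations, and the normal and abnormal cases are treated together.

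The theorem is stated in § 2.2. In § 2.3 a fixed change of time reduces it to the autonomous Hamiltonian inclusion. That inclusion is proved in § 2.4, together with the case of Stegall's principle that we need.

Several other ingredients are borrowed. The change of time is that of [**4**], although we do not need to shrink the range of speeds. The decoupling of the state from the velocity, and its use to obtain Hamiltonian inclusions, come from [**6**] and [**8**]. Shifting the cost by $\varepsilon$ to keep a penalty positive is a device of [**2**], and its square-root form is common in proofs of the maximum principle [**11**]. For refinements of the Hamiltonian conditions under convexity, which we do not consider, see Loewen and Rockafellar [**12**], Ioffe [**10**], and Palladino and Vinter [**13**]. Our account of earlier methods, other than that of [**4**], is from memory; no step of the proof depends on it.

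**2. The Hamiltonian inclusion and the Erdmann condition.**

2.1. *Statement of the problem.* The data are an open set $X\subset\mathbf R^n$, closed sets $C_0,C_1\subset\mathbf R^n$, a locally Lipschitz function $\phi$, and a multifunction $E$ from $[0,1]\times X$ to $\mathbf R^n$ such that:

(E₁) the values of $E$ are nonempty and compact;

(E₂) $E$ is Lipschitz in $(t,x)$ for the Hausdorff distance, with constant $K$.

An *arc* is an absolutely continuous function on $[0,1]$. An arc $y$ with values in $X$ is *admissible* if

$$\dot y(t)\in E(t,y(t))\ \text{ a.e.},\qquad y(0)\in C_0,\qquad y(1)\in C_1 .$$

An admissible arc $x$ is a *local solution* if $\phi(y(1))\ge\phi(x(1))$ for all admissible $y$ in some uniform neighbourhood of $x$. If $\phi$ is given only on $C_1$, we fix any Lipschitz extension of it near $x(1)$. The Hamiltonian is the locally Lipschitz function

$$H(t,x,p)=\max\{p\cdot v: v\in E(t,x)\}.$$

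For $f$ locally Lipschitz on an open subset of a Euclidean space, the generalized gradient $\partial f(w)$ is the set of vectors $\zeta$ such that

$$\zeta\cdot d\le \limsup_{w'\to w,\ s\downarrow0}\frac{f(w'+sd)-f(w')}{s}\qquad\text{for all }d .$$

We write $N(C;c)$ for the limiting normal cone to a closed set $C$ at $c$. Only the following rules of finite-dimensional calculus are needed. For the first two see [**5**, §§ 2.1, 2.3], and for the third see [**14**, 6.6, 6.41, 8.15].

(G₁) The sets $\partial f(w)$ are compact and convex, and $\partial f$ is upper semicontinuous.

(G₂) If $g$ is $C^1$, then $\partial(f+g)=\partial f+\nabla g$. If $\psi:\mathbf R\to\mathbf R$ is convex and nondecreasing, then every element of $\partial(\psi\circ f)(w)$ has the form $\mu\zeta$ with $\mu\in\partial\psi(f(w))$ and $\zeta\in\partial f(w)$. (No convex hull is needed, since these products already form a compact convex set.)

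(G₃) If $c$ minimizes $f$ locally on $C$, then $0\in\partial f(c)+N(C;c)$. The graph of $N(C;\cdot)$ is closed, and the normal cone to a product is the product of the normal cones.

2.2. *Statement of the theorem.*

THEOREM 2.1. *Assume* (E₁) *and* (E₂), *and let $x$ be a local solution. There are an arc $p$ and a number $\lambda\in\{0,1\}$, with $\lambda+|p(t)|>0$ for every $t$, such that $H(t):=H(t,x(t),p(t))$ is absolutely continuous and*

$$(2.1)\qquad (\dot H(t),-\dot p(t),\dot x(t))\in\partial H(t,x(t),p(t))\quad\text{a.e.},$$

$$(2.2)\qquad p(0)\in N(C_0;x(0)),\qquad -p(1)\in\lambda\,\partial\phi(x(1))+N(C_1;x(1)).$$

*Remark.* The generalized gradient in (2.1) is taken jointly in $(t,x,p)$. The normal cone used in [**4**] is the closed convex hull of ours, so (2.2) implies the endpoint conditions stated there.

When $E$ does not depend on $t$, the first component of $\partial H$ is zero, and we obtain the following.

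COROLLARY 2.1. *If in addition $E$ is independent of $t$, then $H(x(t),p(t))$ is constant and*

$$(2.3)\qquad (-\dot p(t),\dot x(t))\in\partial H(x(t),p(t))\quad\text{a.e.}$$

2.3. *Reduction to the autonomous case.* We deduce the theorem from the next statement, which makes no mention of the Erdmann condition.

PROPOSITION 2.1. *Under the hypotheses of Theorem* 2.1, *let $E$ be independent of $t$. Then* (2.2) *and* (2.3) *hold for some arc $p$ and some $\lambda\in\{0,1\}$ with $\lambda+|p(t)|>0$ for every $t$.*

Let $x$ be as in the theorem. Extend $E$ by $E(0,\cdot)$ for $t<0$ and by $E(1,\cdot)$ for $t>1$. Consider the autonomous problem on $\mathbf R\times X$ with state $(\tau,y)$, cost $\phi(y(1))$, endpoint sets $\{0\}\times C_0$ and $\{1\}\times C_1$, and velocity sets

$$\bar E(\tau,y)=\{(w,wv): \tfrac12\le w\le\tfrac32,\ v\in E(\tau,y)\}.$$

These sets satisfy (E₁) and (E₂), with constant $3K/2$.

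If $(\tau,y)$ is admissible for this problem, then $\tau$ is an increasing bi-Lipschitz map of $[0,1]$ onto itself. By the chain rule, $y\circ\tau^{-1}$ is admissible for the original problem, and it has the same cost. Since $x$ is uniformly continuous, $y\circ\tau^{-1}$ is uniformly close to $x$ when $(\tau,y)$ is uniformly close to $(t,x(t))$. Hence $(t,x(t))$ is a local solution of the new problem.

The new Hamiltonian is $\psi\circ h$, where

$$h(\tau,y,p_0,p)=p_0+H(\tau,y,p),\qquad \psi(s)=s+\tfrac12|s| .$$

Proposition 2.1 provides $\lambda$ and an arc $(p_0,p)$, and its endpoint conditions give (2.2). By (G₂), its inclusion says that for almost every $t$,

$$(-\dot p_0,-\dot p,1,\dot x)=\mu\,(\xi_0,\xi,1,v)\quad\text{for some }\mu\in\partial\psi(h),\ (\xi_0,\xi,v)\in\partial H(t,x,p).$$

The third component forces $\mu=1$. But $1\in\partial\psi(h)$ only when $h=0$. Thus $H(t)=-p_0(t)$ almost everywhere, and by continuity everywhere, and (2.1) follows. Finally, $p(t)=0$ implies $p_0(t)=-H(t,x(t),0)=0$, so $\lambda+|p(t)|$ never vanishes. This proves the theorem, given the proposition.

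2.4. *Proof of Proposition* 2.1. We begin with Stegall's principle in Hilbert space. The proof is a category argument of the kind used for farthest points (compare [**9**]).

LEMMA 2.1. *Let $S$ be a nonempty closed bounded subset of a real Hilbert space, and let $f:S\to\mathbf R$ be bounded and continuous. Then $f_\theta=f+\langle\theta,\cdot\rangle$ attains its minimum on $S$ for a dense set of vectors $\theta$.*

*Proof.* For $\gamma>0$ put $S(\theta,\gamma)=\{u\in S: f_\theta(u)\le\inf_S f_\theta+\gamma\}$. Let $U_j$ be the set of $\theta$ such that $\operatorname{diam}S(\theta,\gamma)<1/j$ for some $\gamma>0$. This set is open, because $S(\theta',\gamma/2)\subset S(\theta,\gamma)$ whenever $\|\theta'-\theta\|\operatorname{diam}S\le\gamma/2$.

It is also dense. Given $\theta$ and $c,\gamma>0$, choose $u_0\in S$ minimizing $g(u)=f_\theta(u)-c\|u\|^2$ to within $\gamma$, and put $\theta'=\theta-2cu_0$. Then

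$$f_{\theta'}(u)=g(u)+c\|u-u_0\|^2-c\|u_0\|^2 .$$

Hence every $u\in S(\theta',\gamma)$ satisfies $c\|u-u_0\|^2\le g(u_0)-g(u)+\gamma\le2\gamma$. Taking first $c$ and then $\gamma$ small, we obtain $\theta'\in U_j$ as near to $\theta$ as we wish.

By Baire's theorem, $\bigcap_jU_j$ is dense. For $\theta$ in this set, the nonempty closed sets $S(\theta,\gamma)$ decrease as $\gamma\downarrow0$, and their diameters tend to zero. Their common point is a minimizer. ∎

We now prove the proposition. For functions, $\|\cdot\|$ denotes the norm of $L^2=L^2([0,1];\mathbf R^n)$.

*Step* 1: *the penalized problem.* We may assume that $\phi(x(1))=0$. Choose $\delta>0$ so small that:

- $x$ is optimal among admissible arcs $y$ with $\max|y-x|<\delta$;
- the compact set $Q$ of points at distance at most $\delta$ from $x([0,1])$ lies in $X$;
- $\phi$ is Lipschitz on the ball of radius $2\delta$ about $x(1)$.

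The set $\Gamma=\{(z,v): z\in Q,\ v\in E(z)\}$ is compact. Let $S$ consist of all $u=(a,b,z,v)$ in $\mathbf R^n\times\mathbf R^n\times L^2\times L^2$ such that

$$a\in C_0,\quad b\in C_1,\quad |a-x(0)|\le\delta,\quad |b-x(1)|\le\delta,\quad (z(t),v(t))\in\Gamma\ \text{ a.e.}$$

This set is bounded and closed in norm. To each $u\in S$ we attach the arc $y(t)=a+\int_0^tv$. For $\varepsilon>0$, writing $s_+=\max(s,0)$, define

$$D_\varepsilon(u)=\Big(\|y-z\|^2+|y(1)-b|^2+(\phi(b)+\varepsilon)_+^2\Big)^{1/2}.$$

By Lemma 2.1 there is a vector $\theta_\varepsilon$ of norm at most $\varepsilon$ such that

$$(2.4)\qquad D_\varepsilon(u)+\tfrac12\|y-x\|^2+\langle\theta_\varepsilon,u\rangle$$

has a minimizer $u_\varepsilon$ on $S$. Comparison with $(x(0),x(1),x,\dot x)\in S$ gives

$$D_\varepsilon(u_\varepsilon)+\tfrac12\|y_\varepsilon-x\|^2\le\varepsilon(1+\operatorname{diam}S).$$

The arcs $y_\varepsilon$ have a common Lipschitz constant. It follows that, as $\varepsilon\to0$,

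$$(2.5)\qquad y_\varepsilon\to x\ \text{uniformly},\quad z_\varepsilon\to x\ \text{in }L^2,\quad v_\varepsilon\to\dot x\ \text{weakly in }L^2,\quad (a_\varepsilon,b_\varepsilon)\to(x(0),x(1)).$$

From now on $\varepsilon$ is so small that $\max|y_\varepsilon-x|<\delta$ and $|b_\varepsilon-x(1)|<\delta$. Then

$$D_\varepsilon(u_\varepsilon)>0,$$

for otherwise $y_\varepsilon=z_\varepsilon$ would be an admissible arc within $\delta$ of $x$ with cost at most $-\varepsilon$.

*Step* 2: *variations.* Fix $\varepsilon$ and drop the subscript, writing $u_\varepsilon=(a,b,z,v)$ and $\theta_\varepsilon=(\theta^0,\theta^1,\beta,\alpha)$. Put $k=1/D(u_\varepsilon)$. The inequality $D\le\frac k2D^2+\frac1{2k}$ holds on $S$, with equality at $u_\varepsilon$. Therefore $u_\varepsilon$ also minimizes on $S$ the functional

$$I=\tfrac k2\|y-z\|^2+\tfrac k2|y(1)-b|^2+\tfrac k2(\phi(b)+\varepsilon)_+^2+\tfrac12\|y-x\|^2+\langle\theta,u\rangle .$$

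In terms of the minimizer, define $q$, $\lambda$ and an arc $p$ by

$$q=k(y-z),\qquad \lambda=k(\phi(b)+\varepsilon)_+,\qquad \dot p=q+y-x,\qquad p(1)=k(b-y(1)).$$

The choice of $k$ means that

$$(2.6)\qquad \|q\|^2+|p(1)|^2+\lambda^2=1 .$$

If an arc $\eta$ is added to $y$, the three terms of $I$ that contain $y$ change to first order by

$$(2.7)\qquad \int_0^1\dot p\cdot\eta\,dt-p(1)\cdot\eta(1)=-p(0)\cdot\eta(0)-\int_0^1p\cdot\dot\eta\,dt .$$

Vary $a$ alone, so that $\eta$ is constant, and then $b$ alone. The bounds by $\delta$ on $a$ and $b$ are inactive, so (G₂) and (G₃) give

$$(2.8)\qquad p(0)-\theta^0\in N(C_0;a),\qquad -p(1)-\theta^1\in\lambda\,\partial\phi(b)+N(C_1;b).$$

Next put $r=p-\alpha$ and

$$\Lambda(t,z',v')=\tfrac k2|z'-y(t)|^2+\beta(t)\cdot z'-r(t)\cdot v' .$$

Let $(\tilde z,\tilde v)$ equal a constant $(z',v')\in\Gamma$ on $[t,t+\sigma]$, and equal $(z,v)$ elsewhere. Then $(a,b,\tilde z,\tilde v)\in S$. The corresponding change $\eta$ in $y$ satisfies $\eta(0)=0$, $\dot\eta=\tilde v-v$ and $\max|\eta|=O(\sigma)$. Expanding the squares and using (2.7), we find that $I$ changes by

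$$\int_t^{t+\sigma}\big[\Lambda(s,z',v')-\Lambda(s,z(s),v(s))\big]ds+k\int_t^{t+\sigma}(z-z')\cdot\eta\,ds+\tfrac{k+1}2\|\eta\|^2+\tfrac k2|\eta(1)|^2 .$$

This quantity is nonnegative, and its last three terms are $O(\sigma^2)$. Let $t\in(0,1)$ be a Lebesgue point of $\alpha$, $\beta$ and $\Lambda(\cdot,z(\cdot),v(\cdot))$ at which $(z(t),v(t))\in\Gamma$. Dividing by $\sigma$ and letting $\sigma\downarrow0$ shows that $(z(t),v(t))$ minimizes $\Lambda(t,\cdot,\cdot)$ on $\Gamma$. We rearrange this inequality and maximize over $v'\in E(z')$. With all functions evaluated at $t$, the result is

$$(2.9)\qquad H(z',r)\le r\cdot v+(\beta-q)\cdot(z'-z)+\tfrac k2|z'-z|^2\qquad\text{for all }z'\in Q .$$

*Step* 3: *two consequences of* (2.9). First take $z'=y(t)\in Q$, so that $z'-z=q/k$. By (E₂), the left side of (2.9) is at least $r\cdot v-K|r||q|/k$. Hence $\frac12|q|^2\le(|\beta|+K|r|)|q|$, and so

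$$(2.10)\qquad |q|\le2|\beta|+2K|r|\quad\text{a.e.}$$

Second, suppose that $z(t)$ is interior to $Q$. For $d,e\in\mathbf R^n$ and small $s>0$, take $z'=z-sd$. Since $v\in E(z)$, we also have $H(z,r+se)\ge(r+se)\cdot v$. Subtracting (2.9) gives

$$\frac{H(z,r+se)-H(z-sd,r)}{s}\ \ge\ (\beta-q)\cdot d+v\cdot e-\tfrac k2s|d|^2 .$$

The left side is a difference quotient of $H$ in the direction $(d,e)$, based at the point $(z-sd,r)$, which tends to $(z,r)$ as $s\downarrow0$. By the definition of $\partial H$,

$$(2.11)\qquad (\beta-q,\,v)\in\partial H(z,\,p-\alpha)\quad\text{for almost every $t$ with }z(t)\in\operatorname{int}Q .$$

*Step* 4: *the limit.* By (2.5) and (2.6), the quantities $\lambda_\varepsilon$, $|p_\varepsilon(1)|$ and $\|\dot p_\varepsilon\|$ are bounded. We may therefore choose $\varepsilon_j\to0$, an arc $p$ and a number $\lambda\ge0$ such that, indexing by $j$,

$$\lambda_j\to\lambda,\qquad p_j\to p\ \text{uniformly},\qquad \dot p_j\to\dot p\ \text{weakly in }L^2,\qquad (z_j,\alpha_j)\to(x,0)\ \text{a.e.}$$

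By (G₁) and (G₃), the conditions (2.8) pass to the limit and give (2.2).

The functions $w_j=(\beta_j-q_j,v_j)$ converge weakly in $L^2$ to $(-\dot p,\dot x)$. By Mazur's lemma, suitable convex combinations of $\{w_i: i\ge j\}$ converge to $(-\dot p,\dot x)$ almost everywhere as $j\to\infty$. For almost every $t$, the point $z_j(t)$ tends to $x(t)\in\operatorname{int}Q$. Hence, by (2.11) and (G₁), for each $\rho>0$ the vector $w_j(t)$ eventually lies in the closed $\rho$-neighbourhood of $\partial H(x(t),p(t))$. This neighbourhood is convex, so it contains $(-\dot p(t),\dot x(t))$. Since $\rho$ is arbitrary, (2.3) holds.

Suppose that $\lambda=0$ and $p(t_0)=0$ for some $t_0$. By (2.10),

$$|\dot p_j|\le2K|p_j|+\omega_j,\qquad\text{where }\ \omega_j=2|\beta_j|+2K|\alpha_j|+|y_j-x|$$

tends to zero in mean square. Gronwall's inequality gives $\max|p_j|\le \exp(2K)\big(|p_j(t_0)|+\int_0^1\omega_j\big)\to0$. Then $\|q_j\|\to0$ by (2.10). All three terms on the left of (2.6) thus tend to zero, which is impossible. So $\lambda+|p(t)|>0$ for every $t$.

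Finally, if $\lambda>0$, replace $(\lambda,p)$ by $(1,p/\lambda)$. This preserves (2.2), and it preserves (2.3) because $H$ is positively homogeneous in $p$. Proposition 2.1, and with it Theorem 2.1, is proved. ∎

*Remark.* Convexity of $E$ is unnecessary because the perturbation in (2.4) is linear. It shifts $p$ to $p-\alpha$ and $q$ to $q-\beta$ in (2.11), but leaves the function $H$ unchanged. Optimality was used in § 2.4 only to show that $D_\varepsilon(u_\varepsilon)>0$. A uniform neighbourhood is needed at that point, since (2.5) gives only weak convergence of the velocities. This agrees with Vinter's example [**16**], in which the Hamiltonian inclusion fails at a minimizer that is local only in $W^{1,1}$.
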